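\documentclass[11pt]{article}
\usepackage{amsfonts,amsmath,amsthm,amssymb}
\usepackage{fullpage}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}[lemma]{Proposition}
\newtheorem{cor}[lemma]{Corollary}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{remark}[lemma]{Remark}
\numberwithin{equation}{section}
\newenvironment{Proof}{\noindent{\bf Proof:} }{\hfill$\Box$\medskip}

\def\R{\mathbb{R}}
\def\Z{\mathbb{Z}}
\def\cK{\mathcal{K}}
\def\cN{\mathcal{N}}
\def\cD{\mathcal{D}}
\def\cS{\mathcal{S}}
\def\e{\varepsilon}
\def\Lip{\mathrm{Lip}}

\begin{document}
\title{Optimal approximation by deep neural networks\\ with contractive and nearly contractive layers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the error of approximation of smoothness classes by ReLU networks of fixed width and depth $n$ whose weight matrices have spectral norm at most $w$, simultaneously for all $w\geq 1$. For the functions in a ball of $C^s([0,1]^d)$, $s>1$, with Lipschitz constant at most $\lambda<1$, this error is of order $[n\log n+n^2\min\{1,\log w\}]^{-s/d}$. Thus the lower bounds given by Lipschitz widths are attained at every level of stability, from polynomial to exponential. At the critical value $w=1$ we also prove that networks of width $d+m+1$ approximate every $1$-Lipschitz mapping from a compact subset of $\R^d$ into $\R^m$. This answers a question of Anil, Lucas and Grosse.

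\noindent
{\bf AMS subject classification:} 41A25, 41A46, 47H09, 68T07

\noindent
{\bf Key words:} neural networks, Lipschitz widths, spectral norm, super-convergence
\end{abstract}

\section{Introduction}

Deep neural networks (DNNs) with $O(n)$ parameters approximate the unit ball of $C^s([0,1]^d)$ with accuracy $n^{-2s/d}$, the square of what splines or polynomials achieve, see \cite{Y2,YZh,LSYZ,S}. This super-convergence is paid for by instability. Petrova and Wojtaszczyk \cite{PW2} proved that a method with $O(n)$ parameters, whose output depends on them with Lipschitz constant $2^{\varphi(n)}$, $\varphi(n)\gtrsim\log_2 n$, cannot do better than $[n\varphi(n)]^{-s/d}$. They applied this to DNNs in which every layer may expand distances by a fixed factor, so that $\varphi(n)\gtrsim n$. In this paper, we find out what DNNs can do in the remaining range $\log_2n\lesssim\varphi(n)\lesssim n$. Its lower end contains the spectrally normalized and orthogonal networks that are used when stability is required, see \cite{Ci,Mi}.

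We consider the set $\Sigma_n^W(w)$ of outputs of ReLU networks with width $W$ and depth $n$ whose weight matrices have spectral norm at most $w$. Let $\cK$ consist of the functions in a ball of $C^s([0,1]^d)$, $s>1$, whose Lipschitz constant is at most $\lambda<1$. We prove that, for every fixed width $W\geq W_0(d,s)$, the error of uniform approximation satisfies
\begin{equation}\label{intro}
E(\cK,\Sigma_n^W(w))\asymp\big[n\log_2n+n^2\min\{1,\log_2w\}\big]^{-s/d},\qquad n\geq2,\quad w\geq1,
\end{equation}
with constants independent of $n$ and $w$, see Theorem \ref{main}. For example, the bound $w=1+n^{-\theta}$, $0<\theta<1$, gives the exact rate $n^{-(2-\theta)s/d}$. For a fixed $w<1$ the error does not tend to zero.

The main case is $w=1$. Then every layer is $1$-Lipschitz, and ReLU is commonly regarded as unsuitable. Anil, Lucas and Grosse \cite{ALG} showed that such a network is affine if its gradient has length one almost everywhere, so that even $|x|$ is not an output. Related obstructions appear in \cite{HCC,NGBU}. For this reason, the GroupSort activation was introduced in \cite{ALG}. It was shown there to give all $1$-Lipschitz functions in the limit when the hidden layers are bounded in the $\ell_\infty$ operator norm, and the same question for the spectral norm was left open. Later results, such as \cite{TSB} and \cite{MFS}, use other norms or relax the constraint on some of the layers.

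We show in Theorem \ref{dense} that the answer is positive, already for ReLU, for mappings into $\R^m$, and for the fixed width $d+m+1$. By (\ref{intro}), contractive networks even reach the rate $(n\log_2n)^{-s/d}$, which no method with $O(n)$ parameters and a polynomial Lipschitz constant can improve. Depth is essential here, since no width gives density at a bounded depth, see Proposition \ref{depth}.

For large $w$, the rate in (\ref{intro}) is the known one. Sharp estimates in terms of width, depth and the size of the individual weights can be found in \cite{OB,Li,Na}, and the exponents between $s/d$ and $2s/d$ were obtained in \cite{YZh} by trading depth for width. These works do not keep the product of the norms of the layers bounded. Such a product, for a different matrix norm, is controlled in \cite{JWY,YZ}. There the width grows with the accuracy and, for $s<(d+3)/2$, so does the product. In our construction the width is fixed, and the product exceeds the Lipschitz constant of the target by as little as we wish.

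A contractive network can never amplify a small signal by a linear map. We therefore build our networks from projections onto half-spaces, and use the fact that the graph of a $1$-Lipschitz mapping, lifted by one coordinate, lies on the boundary of a convex set. Several of the ingredients have a history. This convexity underlies the proof of Kirszbraun's theorem via Fitzpatrick functions \cite{RS}. Turning a vector by many small projections is the quantum Zeno effect, which is also used in the study of products of projections \cite{KM}. Lemma \ref{catalyst} is a nonlinear version of the use of a catalyst in quantum algorithms \cite{BJY}. We also use bit extraction \cite{BMM}, Yarotsky's approximation of the square \cite{Y1}, source and collation channels \cite{DDFHP}, and multilevel quantization as in \cite{S}. The lower bound in (\ref{intro}) is obtained by the methods of \cite{PW2} and \cite{Y1}.

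We proceed as follows. In \S\ref{S2}, we fix our notation and collect the rules for combining networks. Lower bounds are proved in \S\ref{S3}, and the density theorem in \S\ref{S4}. In \S\ref{S5}, we obtain the upper bound with an additional constant factor in the product of the norms. This factor is removed in \S\ref{S6}, and (\ref{intro}) is derived in \S\ref{S7}. Concluding remarks are in \S\ref{S8}, and two auxiliary lemmas are proved in \S\ref{S9}.

\section{Preliminaries}\label{S2}

Throughout, $\Omega:=[0,1]^d$, $d\geq 1$, $|\cdot|$ is the Euclidean norm, $\|A\|$ is the spectral norm of a matrix $A$, and $\Lip(f)$ is the Euclidean Lipschitz constant of $f$. We write $a\lesssim b$ if $a\leq Cb$, and $a\asymp b$ if $a\lesssim b\lesssim a$. The constants $C,c>0$ may change from line to line. They never depend on $n$ or $w$.

\subsection{Deep feed-forward neural networks}
Let $\sigma(u):=\max\{u,0\}$, and let $\bar\sigma$ apply $\sigma$ to each coordinate in $\R^W$. We denote by $\Sigma_n^W(w)$ the set of mappings
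\begin{equation}\label{net}
\Phi=A^{(n)}\circ\bar\sigma\circ A^{(n-1)}\circ\cdots\circ\bar\sigma\circ A^{(0)},\qquad A^{(\ell)}(z)=A_\ell z+b_\ell,\quad \|A_\ell\|\leq w,
\end{equation}
from $\R^d$ to $\R^m$, where all intermediate spaces are $\R^W$. The biases $b_\ell$ are arbitrary, and $m=1$ unless stated otherwise. For $\cK\subset C(\Omega)$, we put
$$
E(\cK,\Sigma_n^W(w)):=\sup_{f\in\cK}\ \inf_{\Phi\in\Sigma_n^W(w)}\|f-\Phi\|_{C(\Omega)},\qquad
\varphi(n,w):=\log_2n+n\min\{1,\log_2w\}.
$$

\subsection{Model classes and Lipschitz widths}
Let $s=k+\alpha$, where $k\geq 0$ is an integer and $0<\alpha\leq1$. The norm $\|f\|_{C^s}$ is the maximum of the uniform norms of the derivatives of order at most $k$ and of the $\alpha$-H\"older constants of the derivatives of order $k$. For $s>1$ and $\rho,\lambda>0$, we consider the compact sets
$$
\cK^s_{\rho,\lambda}:=\{f\in C^s(\Omega):\ \|f\|_{C^s}\leq\rho,\ \Lip(f)\leq\lambda\}\subset C(\Omega).
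$$
The Lipschitz width $d_n^\gamma(\cK)$, introduced in \cite{PW1}, is the infimum of the errors of approximation of $\cK$ by images of unit balls of $n$-dimensional normed spaces under $\gamma$-Lipschitz mappings into $C(\Omega)$.

\subsection{The gain of a network}
It is convenient to allow slightly more general compositions. We write $F\in\cN(W,n,\kappa)$ if
$$
F=A^{(k)}\circ\sigma_k\circ A^{(k-1)}\circ\cdots\circ\sigma_1\circ A^{(0)},\qquad k\leq n,\qquad \prod_{\ell=0}^k\|A_\ell\|\leq\kappa.
$$
Here the $A^{(\ell)}$ are affine mappings between Euclidean spaces of dimension at most $W$, and each $\sigma_\ell$ applies $\sigma$ to some of the coordinates and leaves the others unchanged. We then say that $F$ has width $W$, depth $n$ and {\it gain} $\kappa$. Such an $F$ is $\kappa$-Lipschitz, and $cF(\cdot/c)$, $c>0$, has the same width, depth and gain. The nearest point projection onto a half-space of $\R^W$ belongs to $\cN(W,1,1)$, since after a rigid motion it applies $\sigma$ to one coordinate.

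\begin{lemma}\label{calc}
Let $F_i\in\cN(W,n_i,\kappa_i)$, $\kappa_i>0$, $i=1,\ldots,k$, and let $n:=\sum_in_i$. Whenever the expressions below are defined, the following holds:
\begin{itemize}
\item[\rm(i)] $F_k\circ\cdots\circ F_1\in\cN(W,n,\prod_i\kappa_i)$;
\item[\rm(ii)] the mapping $(x,y)\mapsto(F_1(x),y)$, $y\in\R^a$, is in $\cN(W+a,n_1,\max\{1,\kappa_1\})$;
\item[\rm(iii)] the mapping $x\mapsto(F_1(x),\ldots,F_k(x))$ is in $\cN(kW,n,(\sum_i\kappa_i^2)^{1/2})$;
\item[\rm(iv)] $F_1+\cdots+F_k\in\cN(3W,n,\sum_i\kappa_i)$.
\end{itemize}
Moreover, for every integer $n\geq 1$, each $F\in\cN(W,n,w^{n+1})$ agrees on any given bounded set with an element of $\Sigma_n^W(w)$.
\end{lemma}
\begin{Proof}
See the Appendix.
\end{Proof}

Note that the width in (iv) does not depend on the number of terms. We shall use these rules without further reference.

\section{Lower bounds for DNN approximation}\label{S3}

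\subsection{Lower bounds via Lipschitz widths}
\begin{theorem}\label{lipmap}
Let $\cK\subset C(\Omega)$ be compact and let $1\leq w\leq2$. Then
$$
E(\cK,\Sigma_n^W(w))\geq d_{\tilde n}^{\gamma}(\cK),\qquad \tilde n\leq Cn,\quad\gamma=Cnw^{2n},
$$
where $C$ depends only on $d$, $W$ and $\rho:=\sup_{f\in\cK}\|f\|_{C(\Omega)}$.
\end{theorem}
\begin{Proof}
Since $0\in\Sigma_n^W(w)$, only networks with $|\Phi(0)|\leq2\rho$ are relevant. Write the output of $A^{(\ell)}$ in (\ref{net}) as $y_\ell(x)+c_\ell$, where $y_\ell(0)=0$. Then
$$
y_0=A_0x,\qquad y_{\ell+1}=A_{\ell+1}\big(\bar\sigma(y_\ell+c_\ell)-\bar\sigma(c_\ell)\big),\qquad\Phi=y_n+c_n.
$$
Whatever the $c_\ell$ are, we have $|y_\ell|\leq R:=2(\sqrt d+\rho)w^n$ on $\Omega$. For $|y|\leq R$, the number $\sigma(y+c)-\sigma(c)$ does not change if $c$ is replaced by the nearest point of $[-R,R]$. Hence every relevant network is given on $\Omega$ by parameters $(A_\ell,c_\ell)_{\ell=0}^n$ in the unit ball of the norm $\max_\ell\max\{\|A_\ell\|/w,\|c_\ell\|_{\ell_\infty}/R\}$. For two points of this ball at distance $\delta$, we have
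$$
|y_0-y_0'|\leq R\delta,\qquad|y_{\ell+1}-y'_{\ell+1}|\leq w|y_\ell-y'_\ell|+CR\delta.
$$
It follows that $\|\Phi-\Phi'\|_{C(\Omega)}\leq Cnw^nR\delta$.
\end{Proof}

\begin{cor}\label{lower}
If a compact set $\cK\subset C(\Omega)$ contains a ball of $C^s(\Omega)$, $s>0$, centered at zero, then for every fixed $W$,
$$
E(\cK,\Sigma_n^W(w))\gtrsim[n\varphi(n,w)]^{-s/d},\qquad n\geq2,\quad w\geq1.
$$
\end{cor}
\begin{Proof}
For each $k\geq1$, sums of disjoint bumps give $2^{k^d}$ functions in $\cK$ that take the values $\pm2\e$, $\e:=ck^{-s}$, at $k^d$ fixed points, with all possible signs. Suppose that $E(\cK,\Sigma_n^W(w))<\e$. Then the networks shatter these points. By \cite{GJ}, a class with $O(n)$ real parameters that is evaluated by $O(n)$ arithmetic operations and comparisons has VC dimension $O(n^2)$. Therefore $k^d\leq Cn^2$.

If $w\leq2$, the proof of Theorem \ref{lipmap} and a comparison of volumes show that the relevant networks are covered by $(1+2\gamma/\e)^{\tilde n}$ balls of radius $\e$. Each of our functions is at distance less than $2\e$ from one of the centers, and different functions need different centers. Thus
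$$
k^d\leq Cn(\varphi(n,w)+\log_2k)\leq Cn\varphi(n,w).
$$
If $w>2$, the same bound follows from $k^d\leq Cn^2$. It remains to take the smallest $k$ that violates this bound.
\end{Proof}

\subsection{A lower bound that does not depend on the width}
\begin{prop}\label{depth}
Let $f\in C(\Omega)$ satisfy $f(x)=|x_1-\frac12|$ whenever $|x_1-\frac12|\geq\frac14$. Then
$$
E(\{f\},\Sigma_n^W(1))\geq\frac1{64n},\qquad n,W\geq1.
$$
\end{prop}
\begin{Proof}
Let $\Phi\in\Sigma_n^W(1)$ and $\delta:=8\|f-\Phi\|_{C(\Omega)}$. We may assume that $\delta\leq\frac12$. Restrict the network to the first coordinate axis. There are two points, near which all neurons are affine, where $\Phi'\geq1-\delta$ and $\Phi'\leq-1+\delta$, respectively. Let $v_\ell^\pm$ be the derivatives of the output of $A^{(\ell)}$ at these points. Then $v_0^+=v_0^-$, $|v_0^\pm|\leq1$, and
$v^\pm_{\ell+1}=A_{\ell+1}(v^\pm_\ell-e^\pm_\ell)$,
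where $e_\ell^\pm$ is the orthogonal projection of $v_\ell^\pm$ onto the inactive coordinates. Since $|v_{\ell+1}^\pm|^2\leq|v_\ell^\pm|^2-|e_\ell^\pm|^2$, we have $\sum_\ell|e_\ell^\pm|^2\leq2\delta$. Therefore
$$
1\leq|v_n^+-v_n^-|\leq\sum_{\ell=0}^{n-1}(|e_\ell^+|+|e_\ell^-|)\leq2\sqrt{2\delta n},
$$
that is, $\delta\geq1/(8n)$.
\end{Proof}

\section{Networks with contractive layers are dense}\label{S4}

We start with the absolute value. The next lemma shows that for this function the order $1/n$ in Proposition \ref{depth} is exact.

\begin{lemma}\label{fold}
For $N\geq2$, the function $u\mapsto|u|$ has width $2$, depth $2N$ and gain $\cos^{-N}(\frac{\pi}{2N})=1+O(1/N)$.
\end{lemma}
\begin{Proof}
Let $\theta:=\frac\pi{2N}$ and map $u$ to $(u,0)\in\R^2$. Project successively onto the half-planes of polar angles $[k\theta,k\theta+\pi]$, $k=1,\ldots,N$. Each projection fixes the image of the negative half-line. It turns the image of the positive half-line by $\theta$ and shortens it by the factor $\cos\theta$. The projections onto the half-planes of angles $[-k\theta,\pi-k\theta]$, $k=1,\ldots,N$, then turn the negative half-line in the opposite direction and fix the positive one. The result is $(0,|u|\cos^N\theta)$.
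\end{Proof}

\begin{lemma}\label{proj}
The nearest point projection $P$ onto a nonempty closed convex subset of $\R^W$ is, on every compact set, a uniform limit of compositions of projections onto half-spaces.
\end{lemma}
\begin{Proof}
All these mappings are $1$-Lipschitz, so it is enough to consider finitely many points $z_i$. Write $z_i=Pz_i+r_i\nu_i$, where either $r_i>0$ and $|\nu_i|=1$, or $r_i=0$ and $\nu_i=0$. By convexity, $\nu_i\cdot(Pz_j-Pz_i)\leq0$ for all $i,j$. Choose $\beta\in(0,1)$ such that $\nu_i\cdot\nu_j\leq\beta$ whenever $\nu_i\neq\nu_j$. For $r>0$, let
$$
z_j(r):=Pz_j+\min\{r,r_j\}\nu_j,\qquad H_i:=\{z:\ \nu_i\cdot(z-Pz_i)\leq\beta r\}.
$$
If $\nu_i\neq\nu_j$, then $H_i$ contains both $z_j(r)$ and $z_j(\beta r)$. If $\nu_i=\nu_j$, then $H_i=H_j$, and the projection onto it takes $z_j(r)$ to $z_j(\beta r)$. Thus, projecting once onto each $H_i$ with $\nu_i\ne0$ takes every $z_j(r)$ to $z_j(\beta r)$. We start with $r>\max_jr_j$ and iterate.
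\end{Proof}

With a mapping $f$ from a subset of $\R^d$ into $\R^m$, we associate
\begin{equation}\label{lift}
q(x):=\tfrac12(|x|^2-|f(x)|^2),\qquad p(x):=(x,f(x),q(x)),\qquad\xi(x):=(x,-f(x),-1).
\end{equation}
A direct computation gives the identity
\begin{equation}\label{key}
\xi(a)\cdot(p(x)-p(a))=-\tfrac12\big(|x-a|^2-|f(x)-f(a)|^2\big).
\end{equation}
So $f$ is $1$-Lipschitz exactly when each $\xi(a)$ is an outer normal at $p(a)$ to the convex hull of the range of $p$. A move in the direction $-\xi(a)$ shrinks $a$ and {\it enlarges} $f(a)$. This is how a contraction can amplify $f$.

\begin{theorem}\label{dense}
Let $X\subset\R^d$ be compact and let $W\geq d+m+1$. The closure of $\bigcup_{n\geq 1}\Sigma_n^W(1)$ in $C(X,\R^m)$ is the set of all $1$-Lipschitz mappings $f:X\to\R^m$.
\end{theorem}
\begin{Proof}
Every element of the closure is $1$-Lipschitz. Conversely, let $f$ be $1$-Lipschitz, $N\geq2$, $\theta:=\frac\pi{2N}$, and
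$$
(c_k,s_k):=\cos^k\theta\,(\cos k\theta,\sin k\theta),\qquad g_k(x):=(c_kx,s_kf(x)),\qquad k=0,\ldots,N.
$$
We show by induction that $g_k$ is a uniform limit on $X$ of mappings with width $d+m+1$ and gain $1$. This is clear for $g_0(x)=(x,0)$.

Let $k\geq 1$. The vector $(c_{k-1}-c_k,s_{k-1}-s_k)$ is orthogonal to $(c_k,s_k)$, and $c_{k-1}\geq c_k\geq 0$. Hence
$$
\mu:=(c_{k-1}-c_k)c_k=(s_k-s_{k-1})s_k\geq0.
$$
For $R>0$, put
$$
y(x):=\big(g_k(x),\mu q(x)/R\big),\qquad z(x):=\big(g_{k-1}(x),\mu q(x)/R-R\big).
$$
It follows from (\ref{key}) that
$$
(z(a)-y(a))\cdot(y(x)-y(a))=\mu\,\xi(a)\cdot(p(x)-p(a))\leq0,\qquad a,x\in X.
$$
Therefore the projection $P$ onto the convex hull of $y(X)$ satisfies $Pz(a)=y(a)$. Since $P$ is $1$-Lipschitz,
$$
|P(g_{k-1}(a),-R)-y(a)|\leq\mu\|q\|_{C(X)}/R,\qquad a\in X.
$$
We take $R$ large, approximate $g_{k-1}$ by the induction hypothesis and $P$ by Lemma \ref{proj}, and discard the last coordinate. This completes the induction.

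Finally, $g_N=(0,f\cos^N\theta)$, and $\cos^N\theta\to1$ as $N\to\infty$.
\end{Proof}

\begin{remark}
Theorem {\rm\ref{dense}} and the upper bounds below also hold, with twice the width, for GroupSort networks with groups of size two, because sorting the pair $(u,0)$ produces $\sigma(u)$. This answers the question from {\rm\cite{ALG}}. For $w=1$, doubling the width also allows us to take $A_1,\ldots,A_{n-1}$ in {\rm(\ref{net})} orthogonal. Indeed, a $W\times W$ matrix of norm at most one is a corner of an orthogonal $2W\times2W$ matrix, and the additional neurons can be switched off by their biases.
\end{remark}

\section{Upper bounds for DNN approximation, part I}\label{S5}

In this section, we obtain the optimal rate with a gain that is controlled up to a constant factor. The main task is to store one bit for each cube of side $2^{-j}$. The distance between the cubes forces a gain of order at least $2^j$, and we have to come close to this value in every dimension $d$.

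\subsection{Tables with small gain}
The gain in the next lemma depends on the separation of the points, but not on their number.

\begin{lemma}\label{table}
Let $\omega_1,\ldots,\omega_N\in\R^D$ be unit vectors with mutual distances at least $\delta>0$, and let $t_1,\ldots,t_N\in[0,1]$. There is $F\in\cN(D+1,N,4\delta^{-2})$ such that $F(\omega_i)=t_i$ for all $i$.
\end{lemma}
\begin{Proof}
Let $\e_i:=\delta^2t_i/4$ and $H_i:=\{(z,y)\in\R^D\times\R:\ \omega_i\cdot z-y\leq1-2\e_i\}$. The projection onto $H_i$ takes $(\omega_i,0)$ to $((1-\e_i)\omega_i,\e_i)$. For $k\neq i$, the half-space $H_i$ contains both $(\omega_k,0)$ and $((1-\e_k)\omega_k,\e_k)$, because
$$
(1-\e_k)\,\omega_i\cdot\omega_k-\e_k\leq\omega_i\cdot\omega_k\leq1-\delta^2/2\leq1-2\e_i.
$$
We map $z$ to $(z,0)$, project onto $H_1,\ldots,H_N$ in turn, and multiply the last coordinate by $4\delta^{-2}$.
\end{Proof}

Let $\cD_j$ be the set of dyadic subcubes of $\Omega$ with side $2^{-j}$. For $Q\in\cD_j$, we denote by $x_Q$ its center and by $Q'$ the concentric closed cube with half the side.

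\begin{lemma}\label{mask}
For every $0<\e\leq1$, there are $W$ and $C$, depending only on $d$ and $\e$, with the following property. For any $j\geq1$, $T\geq0$ and $c_Q\in\{0,1\}$, $Q\in\cD_j$, there is
$$
\Lambda\in\cN\Big(W,\ C\Big(\frac{2^{jd}}{j+T}+2^{jd/2}\Big),\ C2^{(1+\e)j+T}\Big)
$$
such that $\Lambda=c_Q$ on $Q'$ for all $Q\in\cD_j$.
\end{lemma}
\begin{Proof}
All widths in this proof depend only on $d$ and $\e$.

\underline{\bf Step 1:} The address of a cube.
Define
\begin{equation}\label{tau}
\tau_0(u):=u,\qquad\tau_{k+1}(u):=|\tau_k(u)-2^{-k-1}|.
\end{equation}
By Lemma \ref{fold}, $\tau_k$ has depth $Ck$ and gain $2^{\e k/3}$. By induction, $\tau_k$ maps each dyadic subinterval of $[0,1]$ of length $2^{-k}$ isometrically onto $[0,2^{-k}]$. Thus the sign of $\tau_k(u)-2^{-k-1}$ distinguishes the two halves of this interval, and $\tau_{k+1}(u)$ is the distance from $u$ to its midpoint. If $k<j$ and $u$ is a coordinate of a point of $Q'$, this distance is at least $2^{-j-2}$. Let $\chi(u):=\sigma(u)-\sigma(u-1)$. It follows that the $jd$ functions
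$$
\chi\big(2^{j+2}(\tau_k(x_\nu)-2^{-k-1})\big),\qquad0\leq k<j,\quad1\leq\nu\leq d,
$$
are constant on each $Q'$, and that their values define a bijection between $\cD_j$ and $\{0,1\}^{jd}$. Each of these bits has depth $Cj$ and gain $C2^{(1+\e/3)j}$.

\underline{\bf Step 2:} The table.
Let $L=2^l\leq2^{jd/2}$, with an integer $l\geq 0$ to be chosen later, and put
$$
D:=\lceil12d/\e\rceil,\qquad B:=2^{\lceil jd/D\rceil},\qquad\hbox{so that}\quad B^4\leq16\cdot2^{\e j/3}.
$$
We read the first $l$ bits as an integer $i\in[0,L)$. We split the remaining bits into $D$ groups, each with at most $\log_2B$ bits, and read them as a vector ${\bf k}=(k_1,\ldots,k_D)$ of integers in $[0,B)$. As functions of $x$, the numbers $i$ and $k_\nu$ have depth $Cj^2$ and gain $CL2^{(1+\e/3)j}$ and $CB2^{(1+\e/3)j}$, respectively. The vector ${\bf k}$ takes $2^{jd}/L$ values, and we can write $c_Q=c_{i,{\bf k}}$. Let
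$$
\omega_{\bf k}:=D^{-1/2}\big(\cos(k_\nu/B),\sin(k_\nu/B)\big)_{\nu=1}^D\in\R^{2D},\qquad
t_{\bf k}:=\sum_{i=0}^{L-1}c_{i,{\bf k}}3^{-i-1}\in[0,\tfrac12].
$$
The $\omega_{\bf k}$ are unit vectors with mutual distances at least $c/B$. Piecewise linear interpolation at the integers expresses each coordinate of $\omega_{\bf k}$ as a constant plus at most $B$ terms $a\sigma(k_\nu-b)$ with $|a|\leq2$. So ${\bf k}\mapsto\omega_{\bf k}$ is realized with depth and gain $CB$. Lemma \ref{table} realizes $\omega_{\bf k}\mapsto t_{\bf k}$ with depth $2^{jd}/L$ and gain $CB^2$. Altogether, on the union of the cubes $Q'$, the mapping $x\mapsto(t_{\bf k},i,0)$ is realized with
$$
\hbox{depth}\quad2^{jd}/L+C(j^2+B)\qquad\hbox{and gain}\quad CLB^42^{(1+\e/3)j}.
$$

\underline{\bf Step 3:} Bit extraction.
The first ternary digit of $t=t_{\bf k}$ equals $\chi(6t-1)$. Hence $L$ iterations of the fixed mapping
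$$
(t,i,y)\mapsto\big(3t-\chi(6t-1),\ i-1,\ y+\sigma(\chi(6t-1)-|i|)\big),
$$
applied to $(t_{\bf k},i,0)$, produce $c_{i,{\bf k}}$ in the last coordinate. This defines $\Lambda$. Its depth is at most $2^{jd}/L+C2^{jd/2}$, and its gain is at most $C2^{(1+2\e/3)j+C_0L}$, with an absolute constant $C_0$. It remains to let $L$ be the largest power of two that does not exceed $\min\{2^{jd/2},\,1+(T+\e j/3)/C_0\}$.
\end{Proof}

\subsection{Approximation of smooth functions}
Let $r\geq 2$ be an even integer, and let $\psi$ be the tensor product of $d$ centered cardinal B-splines of order $r$. Then $0\leq\psi\leq1$, $\psi$ is even in each variable, and its support is $[-r/2,r/2]^d$. Let $\cS_j$, $j\geq0$, be the span on $\Omega$ of those functions $\psi(2^j\cdot-k)$, $k\in\Z^d$, that do not vanish identically on $\Omega$. We recall the following standard facts, see \cite{DP}:
\begin{itemize}
\item $\cS_j\subset\cS_{j+1}$, and the B-splines of each level form a partition of unity;
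\item the B-spline coefficients of $S\in\cS_j$ are bounded by $C\|S\|_{C(\Omega)}$;
\item the uniform distance from $f$ to $\cS_j$ is at most $C2^{-js}\|f\|_{C^s}$ for $0<s<r$.
\end{itemize}

\begin{lemma}\label{bump}
There is $C=C(d,r)$ such that for every integer $M\geq1$, some $\tilde\psi\in\cN(C,CM^2,C)$ satisfies $|\psi-\tilde\psi|\leq2^{-M}$ on $[-r,r]^d$.
\end{lemma}
\begin{Proof}
See the Appendix.
\end{Proof}

In the next theorem, the gain is controlled by a weaker norm than the error. We shall need this in both \S\ref{S6} and \S\ref{S7}.

\begin{theorem}\label{partI}
Let $1<s_0\leq s$. There are $W$ and $C$, depending only on $d,s_0,s$, such that for every $f\in C^s(\Omega)$, $n\geq2$ and $0\leq T\leq n$, there is $F\in\cN(W,Cn,C2^T\|f\|_{C^{s_0}})$ with
$$
\|f-F\|_{C(\Omega)}\leq C\|f\|_{C^s}\,[n(T+\log_2n)]^{-s/d}.
$$
\end{theorem}
\begin{Proof}
We fix an even $r>s$, put $\e:=\min\{1,(s_0-1)/2\}$, and assume that $f\neq0$.

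\underline{\bf Step 1:} One level.
For $j\geq 1$, consider
\begin{equation}\label{block}
g(x)=\sum_{Q\in\cD_j}c_Q\,\psi\big(2r2^j(x-x_Q)\big),\qquad c_Q\in\{0,1\}.
\end{equation}
The term with index $Q$ is supported on $Q'$. Since $\psi$ is even in each variable, the sum with all $c_Q=1$ is equal on $\Omega$ to
$$
\Pi(x):=\psi\big(2r2^j\tau_{j+1}(x_1),\ldots,2r2^j\tau_{j+1}(x_d)\big),
$$
see (\ref{tau}). With $\Lambda$ from Lemma \ref{mask}, we have $g=\sigma(\min\{\Pi,\Lambda\})$ on all of $\Omega$. Indeed, $0\leq\Pi\leq1$ and $\Lambda=c_Q$ on $Q'$, while $\Pi=0$ outside these cubes. Replacing $\psi$ by $\tilde\psi$ from Lemma \ref{bump}, we approximate $g$ with error $2^{-M}$, bounded width,
\begin{equation}\label{cost}
\hbox{depth}\quad C\Big(\frac{2^{jd}}{j+T}+2^{jd/2}+M^2\Big)\qquad\hbox{and gain}\quad C2^{(1+\e)j+T}.
\end{equation}

\underline{\bf Step 2:} Quantization.
Let $a_j:=\min\{2^{-js_0}\|f\|_{C^{s_0}},2^{-js}\|f\|_{C^s}\}$, and choose $S_j\in\cS_j$ with $\|f-S_j\|_{C(\Omega)}\leq Ca_j$. We define $R_{-1}:=0$ and $R_j:=R_{j-1}+a_jG_j$, where $G_j\in\cS_j$ is obtained from $(S_j-R_{j-1})/a_j$ by rounding its coefficients to integers. Then $\|S_j-R_j\|_{C(\Omega)}\leq a_j$, and so $\|f-R_j\|_{C(\Omega)}\leq Ca_j$. Since $a_{j-1}\leq2^sa_j$ and $\|f\|_{C(\Omega)}\leq a_0$, the coefficients of $G_j$ are bounded by $C$.

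Thus $G_j$ is a signed sum of at most $C$ splines with coefficients in $\{0,1\}$, each of which involves only the indices $k$ from one class $k^0+2r\Z^d$, $k^0\in[-3r,-r)^d$. With ${\bf1}:=(1,\ldots,1)$, the affine mapping
$$
x\mapsto\tilde x:=2^{-j-2}\Big(\frac{2^jx-k^0}{2r}+\frac12{\bf1}\Big)
$$
takes $\Omega$ into $\Omega$ and has Lipschitz constant $1/(8r)$. In the variable $\tilde x$, such a spline has the form (\ref{block}), with $j+2$ in place of $j$.

\underline{\bf Step 3:} Summation.
Choose $J\geq 0$ with $2^{Jd}\leq n(T+\log_2n)<2^{(J+1)d}$, and let $M:=\lceil sJ\rceil+1$. We apply Step 1 to all terms of $R_J=\sum_{j=0}^Ja_jG_j$ and call the sum $F$. Then
$$
\|f-F\|_{C(\Omega)}\leq Ca_J+C2^{-M}\sum_ja_j\leq C2^{-sJ}\|f\|_{C^s}.
$$
By (\ref{cost}), the gain of $F$ is at most $C2^T\sum_ja_j2^{(1+\e)j}\leq C2^T\|f\|_{C^{s_0}}$. Its depth is at most
$$
C\Big(\frac{2^{Jd}}{J+1+T}+2^{Jd/2}+(J+1)^3\Big)\leq Cn,
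$$
because $(J+1)d\geq\log_2n$ and $2^{Jd}\leq2n^2$.
\end{Proof}

\section{Upper bounds for DNN approximation, part II}\label{S6}

Theorem \ref{dense} gives the right gain but no rate, while Theorem \ref{partI} gives the right rate with too large a gain. We now show that for infinitely differentiable functions, both can be had at once.

We fix $\eta>0$. A mapping $F$ on a compact set $X$ will be called {\it $\kappa$-admissible} with width $W$ if there is $C$ such that, for each $0<\e<1$, it is approximated on $X$ with error at most $\e$ by an element of $\cN(W,C\e^{-\eta},\kappa)$. The constant $C$ may depend on everything except $\e$. In contrast, {\it all widths in this section depend only on $d$ and $\eta$}.

Let $X$ be an interval or the cube $\Omega$. Theorem \ref{partI} with $s_0=3/2$, $s=\max\{2,d/\eta\}$ and $T=0$, applied to each coordinate, shows that
\begin{equation}\label{adm}
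\hbox{every $F\in C^\infty(X,\R^b)$, $b\leq d+2$, is $C_X\|F\|_{C^{3/2}(X)}$-admissible,}
\end{equation}
where $C_X$ depends only on $X$, $d$ and $\eta$.

\subsection{Gradient steps}
\begin{lemma}\label{scalar}
Let $\theta\in C^\infty(\R)$ be convex, with $0\leq\theta'\leq1$ on a compact interval $I$. Then $u\mapsto u-\theta(u)$ is $\kappa$-admissible on $I$ for every $\kappa>1$.
\end{lemma}
\begin{Proof}
Divide $I$ by points $b_0<\cdots<b_k$ into intervals of length $h$. Let $L_i$ be the affine function that interpolates $\theta$ at $b_i$ and $b_{i+1}$, and let $\theta_h:=L_i$ on $[b_i,b_{i+1}]$. On $I$, we have $\theta_h(u)=\theta(b_0)+\sum_{i<k}\mu_i\sigma(u-b_i)$, with $\mu_i\geq0$ and $\sum_i\mu_i\leq1$. Hence
$$
u-\theta_h(u)=-\theta(b_0)+\Big(1-\sum_i\mu_i\Big)u+\sum_i\mu_i\big(b_i-\sigma(b_i-u)\big)
$$
has width $3$ and gain $1$.

Take a smooth function $\zeta\geq0$ that is supported in $(-\frac12,\frac32)$ and equals $1$ on $[0,1]$, and define
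$$
g_\nu(u):=\sum_{i\equiv\nu\ ({\rm mod}\ 2)}\zeta\Big(\frac{u-b_i}h\Big)\big(L_i(u)-\theta(u)\big),\qquad\nu=0,1.
$$
The terms of $g_\nu$ have disjoint supports. By convexity, $L_i-\theta$ is nonnegative on $[b_i,b_{i+1}]$ and nonpositive elsewhere. Therefore $\theta_h-\theta=\sigma(g_0)+\sigma(g_1)$ on $I$. The $g_\nu$ are smooth, and $|g_\nu^{(l)}|\leq Ch^{2-l}$ for $l=0,1,2$, so $\|g_\nu\|_{C^{3/2}}\leq C\sqrt h$. By (\ref{adm}), the function $u-\theta(u)$ is $(1+C\sqrt h)$-admissible, with $C$ independent of $h$.
\end{Proof}

\begin{lemma}\label{step}
Let $f\in C^\infty(\R^d)$ have bounded derivatives of all orders and $\Lip(f)<1$, and let $p,q,\xi$ be given by {\rm(\ref{lift})}. For every $\delta>0$, there are $t\in(0,1)$ and a $(1+2t\delta)$-admissible mapping $\Psi$ on $p(\Omega)$ such that
\begin{equation}\label{Psi}
\Psi(p(x))=\big((1-t)x,\ (1+t)f(x),\ q(x)\big),\qquad x\in\Omega.
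\end{equation}
\end{lemma}
\begin{Proof}
Let $\mu(a):=(2\pi)^{-d/2}(1-|\nabla f(a)|^2)^{1/2}$ and, for $0<h\leq 1$,
$$
I_h(x):=h^{-d}\int_{\R^d}\xi(a)\exp\big(h^{-2}\xi(a)\cdot(p(x)-p(a))\big)\mu(a)\,da.
$$
By (\ref{key}), the substitution $a=x+hy$ gives
$$
I_h(x)=\int_{\R^d}\xi(x+hy)\exp\Big(-\frac{|y|^2}2+\frac12\Big|\int_0^1\nabla f(x+\tau hy)\cdot y\,d\tau\Big|^2\Big)\mu(x+hy)\,dy.
$$
This integrand and its $x$-derivatives of order at most two are continuous in $(x,h)\in\Omega\times[0,1]$. They are bounded by a polynomial in $|y|$ times $\exp(-\frac12(1-\Lip(f)^2)|y|^2)$. For $h=0$, the integral equals $\xi(x)$ by the choice of $\mu$. Hence $I_h\to\xi$ in $C^2(\Omega)$ as $h\to0$.

For fixed $h$, the first integrand and its $x$-derivatives are continuous and have Gaussian decay in $a$. So $I_h$ is a limit in $C^2(\Omega)$ of finite Riemann sums. Each such sum has the form $v(p(x))$, where
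$$
v(z)=\sum_{i=1}^kc_i\,\xi_i\exp(\xi_i\cdot z),\qquad c_i>0,\quad\xi_i\in\R^{d+2}\setminus\{0\}.
$$
By (\ref{adm}), we can fix $v$ so that $e(x):=v(p(x))-\xi(x)$ is $\delta$-admissible on $\Omega$.

The mapping $z\mapsto z-tv(z)$ is the average of the $k$ mappings $z\mapsto z-tkc_i\xi_i\exp(\xi_i\cdot z)$. The $i$-th of them changes only the coordinate $u=z\cdot\xi_i/|\xi_i|$, which it replaces by $u-tkc_i|\xi_i|\exp(|\xi_i|u)$. If $t$ is small enough, Lemma \ref{scalar} applies to all these functions on an interval that contains all values of $u$ on $p(\Omega)$. Consequently, $z\mapsto z-tv(z)$ is $(1+t\delta)$-admissible on $p(\Omega)$. By Lemma \ref{calc}(iv), its width does not depend on $k$.

For $z=(z_1,z_2,z_3)\in\R^d\times\R\times\R$, we put
$$
\Psi(z):=z-tv(z)+te(z_1)-(0,0,t).
$$
This mapping is $(1+2t\delta)$-admissible on $p(\Omega)$, and $\Psi(p(x))=p(x)-t\xi(x)-(0,0,t)$, which is (\ref{Psi}).
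\end{Proof}

\subsection{Reusing an auxiliary input}
The mapping $\Psi$ needs $f(x)$ as part of its input. However, it does not use this input up. The next lemma shows that an input which is returned unchanged has to be supplied only with a very small amplitude.

\begin{lemma}\label{catalyst}
Let $G:\R^a\times\R^c\to\R^b\times\R^c$ belong to $\cN(W,n,\kappa)$, $\kappa\geq1$, and let $N\geq1$. There is a mapping $G_N:\R^a\times\R^c\to\R^b$ in $\cN(3W,Nn,\kappa^N)$ such that for all $x,y,z$,
$$
|G_N(x,N^{-1/2}z)-y|\leq N\kappa^N\,|G(x,z)-(y,z)|.
$$
\end{lemma}
\begin{Proof}
Let $z_0:=z$ and $(y_i,z_i):=G(x,z_{i-1})$, and define $G_N(x,N^{-1/2}z):=\frac1N\sum_{i=1}^Ny_i$. We compute it in $N$ rounds, the state after round $i$ being
$$
\Big(\sqrt{1-i/N}\,x,\ \ (iN)^{-1/2}\sum_{l\leq i}y_l,\ \ N^{-1/2}z_i\Big),
$$
with middle entry $0$ for $i=0$. In round $i$, an isometry splits $N^{-1/2}x$ off the first entry. We then apply $N^{-1/2}G(N^{1/2}\,\cdot)$ to $N^{-1/2}(x,z_{i-1})$. Finally, we combine the middle entry and $N^{-1/2}y_i$ with coefficients $\sqrt{1-1/i}$ and $\sqrt{1/i}$, which is a linear mapping of norm one. Thus each round has depth $n$ and gain $\kappa$.

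With $\e:=|G(x,z)-(y,z)|$, we have $|(y_i,z_i)-(y,z)|\leq\kappa|z_{i-1}-z|+\e$. By induction, the left side is at most $i\kappa^i\e$, and the estimate follows.
\end{Proof}

\begin{theorem}\label{partII}
Let $f\in C^\infty(\R^d)$ have bounded derivatives of all orders. Then $f$ is $\kappa$-admissible on $\Omega$ for every $\kappa>\Lip(f)$, with a width that depends only on $d$ and $\eta$.
\end{theorem}
\begin{Proof}
After dividing $f$ by a number between $\Lip(f)$ and $\kappa$, we may assume that $\Lip(f)<1<\kappa$. By (\ref{adm}), the mapping $p$ is $\Gamma$-admissible on $\Omega$ for some, possibly large, $\Gamma$. We choose $\delta\in(0,1)$ so that
\begin{equation}\label{delta}
\exp(4\sqrt\delta)\,(1+\Gamma^2\sqrt\delta)^{1/2}\leq\kappa.
\end{equation}
We then take $t$ and $\Psi$ from Lemma \ref{step}, and put
$$
\alpha:=(2t-t^2)^{-1/2},\qquad N:=\lceil1/(t\sqrt\delta)\rceil.
$$
Consider the linear mapping from $\R^d\times\R^{d+2}$ to $\R\times\R^{d+2}$ given by
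$$
L(x;z_1,z_2,z_3):=\Big(\frac{z_2}{\alpha(1+t)}\,;\ \frac x\alpha+(1-t)z_1,\ \frac{z_2}{1+t},\ z_3\Big).
$$
Since $\alpha^{-2}+(1-t)^2=1$ and $\alpha^{-2}+1\leq(1+t)^2$, we have $\|L\|\leq1$. By (\ref{Psi}),
$$
L\big(x;\alpha\Psi(p(x))\big)=\big(f(x);\alpha p(x)\big),\qquad x\in\Omega.
$$

Given $0<\e<1$, let $\tilde p$ and $\tilde\Psi$ approximate $p$ and $\Psi$ with error $\e$, depth $C\e^{-\eta}$, and gains $\Gamma$ and $1+2t\delta$, respectively. The mapping $G(x,z):=L(x;\alpha\tilde\Psi(z/\alpha))$ has gain $1+2t\delta$ and satisfies
$$
|G(x,\alpha p(x))-(f(x),\alpha p(x))|\leq\alpha\e,\qquad x\in\Omega.
$$
With $G_N$ from Lemma \ref{catalyst}, we define $F(x):=G_N(x,\alpha N^{-1/2}\tilde p(x))$. Then
$$
\|f-F\|_{C(\Omega)}\leq(N+1)(1+2t\delta)^N\alpha\e.
$$
The numbers $N,t,\alpha$ do not depend on $\e$. Hence the error is at most $C\e$, and the depth of $F$ is at most $C\e^{-\eta}$. Finally, since $\alpha^2\leq1/t$ and $1\leq Nt\sqrt\delta\leq2$, it follows from (\ref{delta}) that the gain of $F$ is at most
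$$
(1+2t\delta)^N\big(1+\alpha^2\Gamma^2/N\big)^{1/2}\leq\kappa.
$$
Replacing $\e$ by $\e/C$ completes the proof.
\end{Proof}

\section{The rate of approximation for all bounds on the weights}\label{S7}

We can now prove our main result.

\begin{theorem}\label{main}
Let $d\geq1$ and $s>1$. There is $W_0=W_0(d,s)$ such that for all $W\geq W_0$, $\rho>0$ and $0<\lambda<1$,
\begin{equation}\label{rate}
E(\cK^s_{\rho,\lambda},\Sigma_n^W(w))\asymp[n\varphi(n,w)]^{-s/d},\qquad n\geq2,\quad w\geq1.
\end{equation}
The constants depend only on $d,s,\rho,\lambda$ and $W$.
\end{theorem}
\begin{Proof}
The set $\cK:=\cK^s_{\rho,\lambda}$ contains a ball of $C^s(\Omega)$ centered at zero, so the lower bound is Corollary \ref{lower}.

For the upper bound, let $s_0:=(1+s)/2$. We extend $f\in\cK$ to $\R^d$ by composing it with the nearest point projection onto $\Omega$. For a smooth probability density $\zeta$ supported in $[-1,1]^d$ and $0<h\leq\frac14$, we put
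\begin{equation}\label{moll}
f_h(x):=\int f\big((1-2h)x+h{\bf1}+hy\big)\zeta(y)\,dy.
\end{equation}
This function has bounded derivatives of all orders and is $\lambda$-Lipschitz on $\R^d$. For $x\in\Omega$, it uses only values of $f$ on $\Omega$, so $f_h\in\cK$. The set $\cK$ is compact in $C^{s_0}(\Omega)$. Since $f_h\to f$ uniformly, it follows that $f_h\to f$ in $C^{s_0}(\Omega)$. By compactness, for each $\delta>0$ there is a {\it finite} set of such smooth functions that is a $\delta$-net for $\cK$ in $C^{s_0}(\Omega)$. We fix $\delta:=(1-\lambda)/(2C)$, with $C$ from Theorem \ref{partI}.

Let $k\geq2$ and $0\leq T\leq k$. We write $f\in\cK$ as $f=g+(f-g)$, where $g$ belongs to the net and $\|f-g\|_{C^{s_0}}\leq\delta$, and treat the two terms separately.
\begin{itemize}
\item By Theorem \ref{partII} with $\eta=d/(2s)$, the function $g$ is approximated with error $k^{-2s/d}$, depth $Ck$ and gain $(1+\lambda)/2$. The constant is uniform because the net is finite.
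\item By Theorem \ref{partI}, the function $f-g$ is approximated with error $C\rho[k(T+\log_2k)]^{-s/d}$, depth $Ck$ and gain $2^T(1-\lambda)/2$.
\end{itemize}
The sum of the two networks belongs to $\cN(W_0,C_1k,2^T)$, where $C_1\geq1$ and $W_0$ depends only on $d$ and $s$. It approximates $f$ with error $C[k(T+\log_2k)]^{-s/d}$.

For $n\geq2C_1$, we take $k:=\lfloor n/C_1\rfloor$ and $T:=k\min\{1,\log_2w\}$. Then $2^T\leq w^{n+1}$, so by Lemma \ref{calc} this sum agrees on $\Omega$ with an element of $\Sigma_n^W(w)$. Moreover, $k(T+\log_2k)\asymp n\varphi(n,w)$. For $n<2C_1$, we use the zero network.
\end{Proof}

The entropy numbers of $\cK^s_{\rho,\lambda}$ satisfy $\epsilon_k\asymp k^{-s/d}$. So (\ref{rate}) says that the error is of the order of $\epsilon_{\lceil n\varphi(n,w)\rceil}$, which for $1\leq w\leq2$ is precisely the limitation derived from Lipschitz widths in \cite{PW2}. Table 1 lists the resulting rates. Its first row holds because the elements of $\Sigma_n^W(w)$ are $w^{n+1}$-Lipschitz.

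\begin{table}[h]
\centering
\begin{tabular}{||c|c|c||}
\hline
$w=w(n)$&order of $\varphi(n,w)$&order of $E(\cK^s_{\rho,\lambda},\Sigma_n^W(w))$\\[0.5ex]
\hline\hline
$w=const<1$&--&$1$\\
\hline
$1\leq w\leq1+Cn^{-1}\log_2n$&$\log_2n$&$(n\log_2n)^{-s/d}$\\
\hline
$w=1+n^{-\theta}$,\quad $0<\theta<1$&$n^{1-\theta}$&$n^{-(2-\theta)s/d}$\\
\hline
$w\geq const>1$&$n$&$n^{-2s/d}$\\
\hline
\end{tabular}
\caption{The rate of approximation as a function of the bound on the weights.}
\end{table}

\begin{remark}
The condition $\lambda<1$ cannot be dropped in general. There are infinitely differentiable $1$-Lipschitz functions that satisfy the assumption of Proposition {\rm\ref{depth}}. Thus {\rm(\ref{rate})} fails for $\lambda=w=1$, $s\geq d$ and large $\rho$.
\end{remark}

For $s<1$, the functions in $C^s$ need not be Lipschitz, and $w^n$ must be unbounded for the error to tend to zero. A polynomial growth is enough for the optimal rate, and for $s=1$ any positive power will do.

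\begin{cor}\label{rough}
Let $U$ be the unit ball of $C^s(\Omega)$, $0<s\leq1$, and let $\beta>2(1-s)/d$. There is $W_0=W_0(d,s,\beta)$ such that for every fixed $W\geq W_0$,
$$
E(U,\Sigma_n^W(w))\asymp[n\varphi(n,w)]^{-s/d},\qquad\hbox{whenever}\quad n\geq 2,\quad w^n\geq n^\beta.
$$
\end{cor}
\begin{Proof}
In view of Corollary \ref{lower}, we need only the upper bound, and only for large $n$. Choose $s_1\in(1,2)$ with $\beta':=2(s_1-s)/d<\beta$. For a small constant $0<c<1-\beta'/\beta$, let
$$
k:=\lfloor cn\rfloor,\qquad T:=k\min\{1,\log_2w\},\qquad h:=[k(T+\log_2k)]^{-1/d}.
$$
For $f\in U$, the function (\ref{moll}) satisfies $\|f-f_h\|_{C(\Omega)}\leq Ch^s$ and $\|f_h\|_{C^{s_1}}\leq Ch^{s-s_1}$. Theorem \ref{partI}, with both exponents equal to $s_1$, approximates $f_h$ with error $Ch^s$ and depth $Ck\leq n$. The gain is at most $C2^Th^{s-s_1}\leq Cw^{cn}n^{\beta'}$, which does not exceed $w^n$ for large $n$.
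\end{Proof}

\section{Conclusion}\label{S8}
We have found how the error of approximation by ReLU networks of fixed width depends on the depth and on the spectral norm $w$ of the layers. The whole transition from no convergence to super-convergence takes place in an arbitrarily small neighborhood of $w=1$. For $1\leq w\leq 2$, the entropy of the class and the Lipschitz constant of the parametrization are the only limitations on the order of the error. In particular, contractive layers, which certify the Lipschitz constant of the network, lose nothing in rate against any other method with polynomial stability.

We have not tracked the constants or the width $W_0$, and the constant in the upper bound must blow up as $\lambda\to1$ in some cases. At $w=1$, we do not know the exact rate when $s=1$ or $\lambda=1$, although Theorem \ref{dense} shows that the error tends to zero. Our constructions rely on the positive homogeneity of ReLU, and we make no claim for sigmoidal activation functions.

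\section{Appendix}\label{S9}

\noindent{\bf Proof of Lemma \ref{calc}:}
The mappings $\sigma_\ell$ commute with multiplication by positive numbers. Therefore, we can move positive factors from one affine mapping to another, adjusting the biases. If $F\in\cN(W,n,\kappa)$ and $\kappa=w_0\cdots w_n$ with $w_\ell>0$, we obtain in this way, after adding identity layers if needed, a realization with $\|A_\ell\|\leq w_\ell$ for all $\ell$. (If some $A_\ell$ vanishes, then $F$ is constant and this is obvious.)

Statement (i) follows by merging consecutive affine mappings. For (ii), we realize $F_1$ with all norms at most one, except for the last, which is at most $\kappa_1$, and take direct sums with the identity. For (iii), we map $x$ to $(\kappa_1x,\ldots,\kappa_kx)$ and apply the mappings $F_i(\cdot/\kappa_i)$, which have gain one, to the blocks in turn.

To prove (iv), we may assume that $\sum_i\kappa_i=1$. Let $t_i:=\kappa_1+\cdots+\kappa_i$. We use $k$ rounds, the state after round $i$ being
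$$
\Big(\sqrt{1-t_i}\,x,\ \ t_i^{-1/2}\sum_{l\leq i}F_l(x)\Big),
$$
and the initial state being $(x,0)$, with $t_0=0$. In round $i$, an isometry splits the first entry into $\sqrt{1-t_i}\,x$ and $\sqrt{\kappa_i}\,x$. To the latter we apply $\kappa_i^{-1/2}F_i(\kapp_{}\!\!$%
$\kappa_i^{-1/2}\,\cdot)$, which has gain one. We then combine the second entry and the result with coefficients $\sqrt{t_{i-1}/t_i}$ and $\sqrt{\kappa_i/t_i}$. This is a linear mapping of norm one.

For the last statement, we realize $F$ with all norms at most $w$ and pad the layers with zeros to width $W$. On a bounded set, a coordinate $u$ that $\sigma_\ell$ leaves unchanged equals $\sigma(u+c)-c$ for large $c$. This substitution affects only the biases.
\hfill$\Box$

\bigskip
\noindent{\bf Proof of Lemma \ref{bump}:}
By Lemma \ref{fold} with $N=4$, the hat function $H(u):=1-|2u-1|$ belongs to $\cN(2,8,3)$. It is known, see \cite{Y1}, that
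$$
u^2=u-\sum_{k\geq1}4^{-k}H^{\circ k}(u),\qquad0\leq u\leq1.
$$
The sum up to $k=M$ has error at most $4^{-M}$, width $6$, depth $CM^2$ and gain $1+\sum_{k\geq1}(3/4)^k=4$. By rescaling and the formula $4uv=(u+v)^2-(u-v)^2$, multiplication on any fixed square is approximated with error $C4^{-M}$, bounded width, depth $CM^2$ and bounded gain.

The function $\psi$ is a fixed polynomial in the finitely many functions $\sigma(x_\nu-b)$, $b\in\Z$, $|b|\leq r/2$. We evaluate this polynomial by a fixed sequence of linear operations and multiplications. Each multiplication is replaced by its approximation on a square that contains the exact arguments for all $x\in[-r,r]^d$. The approximations are uniformly Lipschitz, so the total error is at most $C4^{-M}$. It remains to increase $M$ by a constant.
\hfill$\Box$

\begin{thebibliography}{99}
\small
\bibitem{ALG} C. Anil, J. Lucas, R. Grosse, {\it Sorting out Lipschitz function approximation}, ICML, 2019.
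\bibitem{BMM} P. Bartlett, V. Maiorov, R. Meir, {\it Almost linear VC-dimension bounds for piecewise polynomial networks}, Neural Comput. {\bf 10} (1998).
\bibitem{BJY} A. Belovs, S. Jeffery, D. Yolcu, {\it Taming quantum time complexity}, Quantum {\bf 8} (2024).
\bibitem{Ci} M. Cisse, P. Bojanowski, E. Grave, Y. Dauphin, N. Usunier, {\it Parseval networks: improving robustness to adversarial examples}, ICML, 2017.
\bibitem{DDFHP} I. Daubechies, R. DeVore, S. Foucart, B. Hanin, G. Petrova, {\it Nonlinear approximation and (deep) ReLU networks}, Constr. Approx. {\bf 55} (2022).
\bibitem{DP} R. DeVore, V. Popov, {\it Interpolation of Besov spaces}, Trans. Amer. Math. Soc. {\bf 305} (1988).
\bibitem{GJ} P. Goldberg, M. Jerrum, {\it Bounding the Vapnik--Chervonenkis dimension of concept classes parameterized by real numbers}, Mach. Learn. {\bf 18} (1995).
\bibitem{HCC} T. Huster, C.-Y. J. Chiang, R. Chadha, {\it Limitations of the Lipschitz constant as a defense against adversarial examples}, ECML PKDD Workshops, 2018.
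\bibitem{JWY} Y. Jiao, Y. Wang, Y. Yang, {\it Approximation bounds for norm constrained neural networks with applications to regression and GANs}, Appl. Comput. Harmon. Anal. {\bf 65} (2023).
\bibitem{KM} E. Kopeck\'a, V. M\"uller, {\it A product of three projections}, Studia Math. {\bf 223} (2014).
\bibitem{Li} B. Li, Z. Shen, H. Yang, S. Zhang, {\it Optimal tradeoffs between network size and parameter magnitude in neural approximation and minimax regression}, arXiv:2609.25710.
\bibitem{LSYZ} J. Lu, Z. Shen, H. Yang, S. Zhang, {\it Deep network approximation for smooth functions}, SIAM J. Math. Anal. {\bf 53} (2021).
\bibitem{Mi} T. Miyato, T. Kataoka, M. Koyama, Y. Yoshida, {\it Spectral normalization for generative adversarial networks}, ICLR, 2018.
\bibitem{MFS} D. Murari, T. Furuya, C.-B. Sch\"onlieb, {\it Approximation theory for 1-Lipschitz ResNets}, NeurIPS, 2025.
\bibitem{Na} T. Nagler, {\it Optimal approximation of smooth functions by ReLU neural networks}, arXiv:2610.22693.
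\bibitem{NGBU} S. Neumayer, A. Goujon, P. Bohra, M. Unser, {\it Approximation of Lipschitz functions using deep spline neural networks}, SIAM J. Math. Data Sci. {\bf 5} (2023).
\bibitem{OB} W. Ou, H. B\"olcskei, {\it Covering numbers for deep ReLU networks with applications to function approximation and nonparametric regression}, arXiv:2410.06378.
\bibitem{PW1} G. Petrova, P. Wojtaszczyk, {\it Lipschitz widths}, arXiv:2111.01341.
\bibitem{PW2} G. Petrova, P. Wojtaszczyk, {\it Limitations on approximation by deep and shallow neural networks}, arXiv:2212.02223.
\bibitem{RS} S. Reich, S. Simons, {\it Fenchel duality, Fitzpatrick functions and the Kirszbraun--Valentine extension theorem}, Proc. Amer. Math. Soc. {\bf 133} (2005).
\bibitem{S} J. Siegel, {\it Optimal approximation rates for deep ReLU neural networks on Sobolev and Besov spaces}, J. Mach. Learn. Res. {\bf 24} (2023).
\bibitem{TSB} U. Tanielian, M. Sangnier, G. Biau, {\it Approximating Lipschitz continuous functions with GroupSort neural networks}, AISTATS, 2021.
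\bibitem{YZ} Y. Yang, D.-X. Zhou, {\it Optimal rates of approximation by shallow ReLU$^k$ neural networks and applications to nonparametric regression}, Constr. Approx. (2024).
\bibitem{Y1} D. Yarotsky, {\it Error bounds for approximations with deep ReLU networks}, Neural Networks {\bf 94} (2017).
\bibitem{Y2} D. Yarotsky, {\it Optimal approximation of continuous functions by very deep ReLU networks}, COLT, 2018.
\bibitem{YZh} D. Yarotsky, A. Zhevnerchuk, {\it The phase diagram of approximation rates for deep neural networks}, NeurIPS, 2020.
\end{thebibliography}

\end{document}
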